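# Minimax Rates for the Causal Decomposition of Disparities Along a Continuous Group Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Elwert decompose the disparity between two groups into baseline, prevalence, effect, and selection components, and estimate each at the $\sqrt n$ rate. We determine how far this extends when the group variable is a continuous rank and the decomposition is chained through the intermediate groups. Our Hölder model assumes strong overlap, a common smoothness index for the nuisance functions, and prevalence and effect curves smooth enough for the chain to converge. For the conditional decomposition, it also assumes a known smooth distribution of the rank and the conditioning covariates, and at least one further confounder. In this model we find the minimax rate of the prevalence component, up to at most a logarithmic factor. In the unconditional case, uniform $\sqrt n$-consistency is impossible unless the smoothness indices of the two curves sum to at least $5/2$. Chaining and confounding adjustment can also be harder together than either is alone. With Lipschitz curves, two confounders, and nuisance smoothness $1/2$, the minimax exponent is $3/8$, although $2/5$ is attainable if either the propensity score or the prevalence curve is known. The least favorable mixtures for this case agree on every pair of observations and first differ on triples.

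## 1 Introduction

Social scientists often describe inequality as a gradient. How much of the rise in adult income with parental income rank is due to college graduation? How much of the change across birth cohorts comes from educational expansion, and how much from changing returns to education? Both questions ask for a causal decomposition along a continuum of groups.

Yu and Elwert (2025) provide such a decomposition for two groups, together with $\sqrt n$-consistent estimators. Their application reduces parental income to its top and bottom 40%, and they name non-binary groups and cohorts as directions for future work. With more than two groups, however, their prevalence and effect components do not add up across successive comparisons. Chaining the decomposition through the intermediate groups restores additivity. We study the statistical price of doing so.

Three literatures bear on this question without settling it. First, line-integral decompositions describe what chaining does to known curves (Richter 1966; Horiuchi, Wilmoth, and Pletcher 2008). Second, the theory of quadratic functionals gives rates for integrals involving derivatives of a directly sampled function (Bickel and Ritov 1988). Third, minimax theory for treatment effects gives the cost of adjusting for confounders (Robins et al. 2009, 2017; Kennedy et al. 2024). One might expect the rate for a chained decomposition to be the slower of the rates for chaining and for adjustment. We show that it can be slower than both.

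In this article, we derive the minimax exponent of the chained prevalence component, for both the unconditional and the conditional decomposition. We assume that the covariate density, propensity score, and outcome regressions share one Hölder index. The prevalence and effect curves have their own indices, which sum to more than one. In the conditional case, the rank and the conditioning covariates have a known smooth distribution, and at least one confounder lies outside them.

The exponent is the minimum of three terms. The first is due to chaining, the second to confounding adjustment, and the third to their interaction. Identifying the third term is our main contribution. It can remove up to a quarter of the exponent that the other two would allow. The baseline and selection components escape the cost of chaining.

Section 2 defines the chained decomposition and relates it to prior work. Section 3 presents the rates and the estimator. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

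## 2 Estimands

### 2.1 Chained decomposition

Let $D\in\{0,1\}$ be a treatment with potential outcomes $Y^0$ and $Y^1$. Let $G$ be the group variable and $Q$ a vector of $k-1$ pre-treatment covariates, and write $V=(G,Q)$. The case $k=1$ is the unconditional decomposition.

**Assumption 1 (SUTVA).** $Y=DY^1+(1-D)Y^0$.

**Assumption 2 (Ranks).** $G$ is uniform on $[0,1]$, and $V$ has a known density $f_0$ that is positive and infinitely differentiable on $[0,1]^k$.

For $k=1$, Assumption 2 says only that $G$ is a population rank. Define the *prevalence curve* and the *effect curve* by
$$e(v)=E(D\mid V=v),\qquad \tau(v)=E(Y^1-Y^0\mid V=v).$$
We write $\|\cdot\|_{C^t}$ for the Hölder norm. For a positive integer $t$, it requires Lipschitz derivatives of order $t-1$, and for $t=0$ it is the supremum norm.

**Assumption 3 (Smooth curves).** $\|e\|_{C^\alpha}\le L$ and $\|\tau\|_{C^\beta}\le L$, where $\alpha,\beta>0$ and $\alpha+\beta>1$.

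For two groups $a>b$, three of the components of Yu and Elwert are
$$
\begin{aligned}
\text{Prevalence}&=\int \tau(b,q)f_0(b,q)\,[e(a,q)-e(b,q)]\,dq,\\
\text{Effect}&=\int e(a,q)f_0(a,q)\,[\tau(a,q)-\tau(b,q)]\,dq,\\
Q\text{-distribution}&=\int e(a,q)\tau(b,q)\,[f_0(a,q)-f_0(b,q)]\,dq.
\end{aligned}\tag{1}
$$
The baseline and selection components are the differences between $g=a$ and $g=b$ in $E(Y^0\mid G=g)$ and in $E[\operatorname{Cov}(D,Y^1-Y^0\mid V)\mid G=g]$.

These last two components add up across successive comparisons, but those in (1) do not. For example, let $k=1$ and take three ordered groups with $(e,\tau)=(0.1,0)$, $(0.1,0.2)$, and $(0.3,0.2)$. Comparing the extreme groups gives a prevalence component of $0$ and an effect component of $0.06$. Adding the two neighboring comparisons gives $0.04$ and $0.02$.

**Theorem 1 (Chaining).** *Under Assumptions 1–3, sum a component in (1) over consecutive points of a partition of $[b,a]$. As the mesh tends to zero, the sum converges. The limit is the only function of intervals that is additive and agrees with (1) up to $o(a-b)$, uniformly.*

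To summarize the gradient, fix a smooth nonzero weight $w\ge0$ with $w(0)=w(1)=0$. The disparity is $-E[w'(G)Y]$, a weighted total of the increments of $E(Y\mid G=g)$. For $w(g)=6g(1-g)$, it is the slope of the linear regression of $Y$ on $G$. Weighting the chained components in the same way gives
$$
\begin{aligned}
-E[w'(G)Y]={}&\underbrace{-E[w'(G)Y^0]}_{\text{Baseline}}
+\underbrace{\iint wf_0\tau\;d_ge\;dq}_{\text{Prevalence}}
+\underbrace{\iint wf_0e\;d_g\tau\;dq}_{\text{Effect}}\\
&+\underbrace{E[-w'(G)\operatorname{Cov}(D,Y^1-Y^0\mid V)]}_{\text{Selection}}
+\underbrace{\int we\tau\,\partial_gf_0\,dv}_{Q\text{-distribution}},
\end{aligned}\tag{2}
$$
where $d_g$ denotes Riemann–Stieltjes integration in $g$. We write $\psi$ for the prevalence component. When $k=1$, it is $\psi=\int w\tau\,de$.

### 2.2 Interventional interpretation

Suppose that treatment has been randomized within levels of $V$. Each group then receives random draws of the treatment from its slightly more advantaged neighbor, within levels of $Q$. This is the equalization step of Yu and Elwert, applied to neighbors, and $\psi$ is the weighted total of the resulting gains. With two groups, the result depends on which group is moved toward the other. In the limit, this dependence disappears.

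### 2.3 Comparison with prior work

**Decompositions.** Theorem 1 is an application of Young's (1936) integral. Decomposition by line integrals is classical in index number theory and demography (Richter 1966; Horiuchi et al. 2008). Yu and Zhao (2024) study slopes of potential outcomes on a continuous background variable, which correspond to our baseline component. The robust estimators of Jackson et al. (2026) and Koh (2026) concern two groups. We know of no minimax theory for the prevalence and effect components in (2).

**Quadratic functionals.** For an $\alpha$-smooth density on the line, Bickel and Ritov (1988) obtain the exponent $\min\{1/2,\,4(\alpha-j)/(4\alpha+1)\}$ for its integrated squared $j$th derivative. When $k=1$ and $\alpha=\beta$, our chaining exponent is their formula at $j=1/2$. That part of our result is therefore expected.

**Treatment effects.** With $s$-smooth nuisance functions in $d$ dimensions, the benchmark exponent for average effects is
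$$\varrho_*=\min\{1/2,\ 4s/(4s+d)\}$$
(Robins et al. 2009, 2017). Kennedy et al. (2024) and Liu and Neykov (2026) study estimation of the effect curve itself. Jin and Syrgkanis (2025) give lower bounds for linear functionals of a regression under black-box nuisance estimation. Our target instead integrates the effect curve against the increments of a second unknown curve. We borrow from Robins et al. (2009) the device of concealing an effect with paired perturbations of the propensity score and the outcome regression. The new step is to couple that concealed effect to random perturbations of the prevalence curve.

## 3 Identification, estimation, and lower bounds

Let $X$ be a vector of confounders that includes $Q$, and let $Z=(G,X)\in[0,1]^d$ with $d>k$. Write $f$ for the unknown density of $Z$, and set $\pi(Z)=E(D\mid Z)$ and $\mu_j(Z)=E(Y\mid D=j,Z)$.

**Assumption 4 (Ignorability and strong overlap).** $Y^j\perp D\mid Z$ for $j=0,1$. Also, $1/L\le\pi\le1-1/L$, $f\ge1/L$, and $|Y|\le1$.

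**Assumption 5 (Smooth nuisance functions).** The $C^s$ norms of $f,\pi,\mu_0,\mu_1$ are at most $L$, where $0<s\le\min(\alpha,\beta)$.

The inequality $s\le\min(\alpha,\beta)$ costs nothing, because the curves inherit the smoothness of the nuisance functions. We take $L$ large enough in terms of $f_0$ and $s$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–5. For $n$ independent observations of $(Z,D,Y)$, the minimax risk is
$$\mathcal R_n=\inf_{\hat\psi}\ \sup_{P\in\mathcal P}E_P|\hat\psi-\psi|.$$
Constants hidden by $\lesssim$ depend only on $s,\alpha,\beta,k,d,L,f_0,w$, and $n$ is sufficiently large.

### 3.1 Prevalence component

For $\gamma\ge\beta$, let $\ell(\gamma)=\min\{\gamma/(2s),\ \gamma/s-1\}$. Define
$$
\begin{aligned}
\varrho_1&=\min\left\{\frac12,\ \frac{\alpha+\beta-1}{2\max(\alpha,\beta)},\ \frac{2(\alpha+\beta-1)}{2\alpha+2\beta+k}\right\}&&\text{(chaining)},\\
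\varrho_2&=\inf_{\gamma\ge\beta}\ \frac{2(\alpha+\gamma-1)}{2\gamma+d\,\ell(\gamma)}&&\text{(adjustment)},\\
\varrho_3&=\inf_{\gamma\ge\beta}\ \frac{3(\alpha+\gamma-1)}{2\alpha+2\gamma+k+d\,\ell(\gamma)}&&\text{(interaction)}.
\end{aligned}
$$
Each ratio is monotone on either side of $\gamma=2s$. It therefore suffices to evaluate it at $\gamma=\beta$, at $\gamma=\max(\beta,2s)$, and as $\gamma\to\infty$.

**Theorem 2 (Minimax rate).** *Under Assumptions 1–5, with $\varrho=\min(\varrho_1,\varrho_2,\varrho_3)$,*
$$n^{-\varrho}\lesssim\mathcal R_n\lesssim n^{-\varrho}\log n .$$
*The logarithm can be removed unless $\beta=1$ or $\alpha$ takes one of at most four values determined by $s,k,d$.*

The first consequence locates the point at which the $\sqrt n$ theory for two groups stops extending.

**Theorem 3 (Boundary for $\sqrt n$-consistency).** *Under Assumptions 1–5, $\varrho=1/2$ if and only if*
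$$\min(\alpha,\beta)\ge1,\qquad \alpha+\beta\ge2+k/2,\qquad s\ge d/4 .$$
*If any of these conditions fails, no estimator is $\sqrt n$-consistent uniformly over $\mathcal P$. If all hold and $\min(\alpha,\beta)>1$, then $\mathcal R_n\asymp n^{-1/2}$.*

The second consequence concerns the two sources of difficulty. Knowing $\pi$ removes the cost of adjustment, and knowing $e$ makes $\psi$ a known linear functional of the effect curve.

**Theorem 4 (Interaction of chaining and adjustment).** *Under Assumptions 1–5:*

1. *If $\pi$ is known, $\psi$ can be estimated with error $\lesssim n^{-\varrho_1}\log n$.*
2. *If $e$ is known, $\psi$ can be estimated with error $\lesssim n^{-\min\{1/2,\,(\alpha+\beta-1)/(2\beta),\,\varrho_2\}}\log n$.*
3. *Always $\varrho\ge\frac34\min(\varrho_1,\varrho_2)$, and the constant $3/4$ is best possible. In particular, for $s=\alpha=1$, $\beta=2$, $d\ge5$, and $k=d-2$,*
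$$\varrho_1=\varrho_2=\frac4{d+4}>\frac3{d+2}=\varrho .$$

The lower bound explains the interaction. We divide the range of $V$ into small bins. As $g$ crosses a bin, the point $(e,\tau)$ travels around a small loop. All loops have the same orientation, which determines the sign of $\psi$. Each loop is multiplied by a random sign, so neither curve alone reveals the orientation.

The movement of $\tau$ is also concealed by confounding at a fine scale. Detecting it takes two individuals with nearly equal covariates. Comparing it with the movement of $e$ takes a third individual in the same bin. The information thus grows with $n^3$, which accounts for the numerator of $\varrho_3$.

### 3.2 Estimator

Put $T=f_0\tau$. Appendix C writes $\psi$ as a sum over frequencies $J=2,4,8,\dots$,
$$\psi=\sum_J\iint\mathcal K_J(v,v')\,T(v)\,e(v')\,dv\,dv',$$
with known kernels $\mathcal K_J$. We estimate $e$ by the empirical measure $\hat e$ of one subsample, with weights $D_i/f_0(V_i)$.

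From other subsamples, we estimate $T$ by a signed measure $\hat T_H$ that adjusts for confounding down to scale $1/H$. At frequency $J$, its bias is at most of order
$$\delta(H,J)=H^{-s}\max(H,J)^{-s},$$
and its noise level is at most of order $H^{d/2}/n$. Noise in $\hat e$ amplifies noise in $\hat T_H$ at high frequencies, so we let the amount of adjustment depend on the frequency.

Let $\eta_J=\min(1,\,nJ^{-2\alpha-k})$, and let $H_J$ be the smallest $H\ge n^{1/d}$ for which
$$\delta(H,J)\le \frac{H^{d/2}}{n\sqrt{\eta_J}} .\tag{3}$$
Write $\varepsilon_J$ for the right side of (3) at $H=H_J$. The estimator is
$$\hat\psi=\sum_{J:\ \varepsilon_J\le J^{-\beta},\ J^{2\alpha}\le n}\ \iint\mathcal K_J\;d\hat T_{H_J}\,d\hat e,\tag{4}$$
truncated to a bounded interval that contains all possible values of $\psi$.

### 3.3 Other components

The additional cost of chaining falls only on the split between prevalence and effect.

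**Theorem 5 (Other components).** *Under Assumptions 1–5, the baseline, selection, and $Q$-distribution components can each be estimated with error $\lesssim n^{-\varrho_*}\log n$. So can the sum of the prevalence and effect components. Consequently, whenever $\varrho<\varrho_*$, Theorem 2 also holds for the effect component.*

## 4 Examples

Table 1 evaluates the three exponents in four settings.

**Table 1.** Exponents for the prevalence component. The minimax exponent is in bold.

| Setting | $k$ | $d$ | $s$ | $\alpha$ | $\beta$ | $\varrho_1$ | $\varrho_2$ | $\varrho_3$ |
|---|---|---|---|---|---|---|---|---|
| A | 1 | 2 | 1.1 | 1.1 | 1.1 | **4/9** | 11/16 | 2/3 |
| B | 1 | 10 | 0.75 | 0.75 | 0.75 | 1/4 | **5/26** | 15/62 |
| C | 1 | 3 | 0.5 | 1 | 1 | 2/5 | 2/5 | **3/8** |
| D | 3 | 5 | 1 | 1 | 2 | 4/9 | 4/9 | **3/7** |

In Setting A, both curves are continuously differentiable. The standard regression rate $n^{-s/(2s+d)}$ is faster than $n^{-1/4}$, so the product-rate condition of Yu and Elwert can be met. Yet no estimator of $\psi$ is uniformly $\sqrt n$-consistent.

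In Setting B, the rough prevalence curve magnifies residual confounding. The exponent falls from the benchmark $\varrho_*=6/26$ to $5/26$.

Settings C and D show the interaction. Setting C is an unconditional decomposition with two confounders and Lipschitz curves. Setting D conditions on two of four confounders, with Lipschitz nuisance functions and a smoother effect curve. In both settings, revealing either $\pi$ or $e$ improves the rate by a power of $n$.

## 5 Discussion

Chaining makes the causal decomposition additive along a continuum of groups and removes its dependence on a reference group. In our model, the baseline and selection components remain estimable at the rate for average effects, up to a logarithm. Separating prevalence from effect can be harder, and its difficulty cannot be found by studying chaining and adjustment one at a time.

Several questions remain. First, our estimator uses the smoothness indices, and we have not addressed adaptation or confidence intervals. Second, we have not treated nuisance functions of unequal smoothness. Third, the conditional upper bound uses the known density $f_0$, although the lower bound also holds in any larger model where $f_0$ is unknown. Fourth, we have not decided whether a logarithm is needed at the exceptional indices in Theorem 2.

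## Appendix A. Proof for Section 2

We use the following theorem of Young (1936). Let $\alpha',\beta'\in(0,1]$ with $\alpha'+\beta'>1$. If $u\in C^{\beta'}[0,1]$ and $u'\in C^{\alpha'}[0,1]$ are any two such functions, the Riemann–Stieltjes sums for $\int_b^a u\,du'$ converge to one limit for all choices of evaluation points, and
$$\Big|\int_b^au\,du'-u(b)[u'(a)-u'(b)]\Big|\le C\|u\|_{C^{\beta'}}\|u'\|_{C^{\alpha'}}(a-b)^{\alpha'+\beta'}.\tag{5}$$
Here and below, $u'$ is a second function, not a derivative.

Fix $\alpha'<\min(\alpha,1)$ and $\beta'<\min(\beta,1)$ with $\alpha'+\beta'>1$. Apply (5) for each $q$, noting that the constants are uniform in $q$. It shows that the prevalence component in (1) differs from the additive function $\int\!\int_b^a f_0\tau\,d_ge\,dq$ by $O((a-b)^{\alpha'+\beta'})$. The same argument applies to the effect component. The $Q$-distribution component differs from $\int\!\int_b^a e\tau\,\partial_gf_0\,dg\,dq$ by $o(a-b)$, by uniform continuity.

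Summing over a partition proves convergence. It also shows that any additive function within $o(a-b)$ of (1) equals the limit. This proves Theorem 1. To obtain (2), take $b=0$, integrate the chained identity against $-w'(a)\,da$, and integrate by parts. ∎

## Appendix B. Lower bound in Theorem 2

**Lemma 1.** *Let $J,H\ge1$, $0<A\le J^{-\alpha}$, and $0<B\le J^{-\beta}$. Let $m=n$. If $B\le\delta(H,J)$, we may instead let $m=n^2/H^d$. Suppose that*
$$\min\{nA^2,\ mB^2,\ nmA^2B^2J^{-k}\}\le1.\tag{6}$$
*Then every estimator has error $\gtrsim JAB$ with probability at least $3/8$ under some $P\in\mathcal P$.*

We call $m=n$ the *direct case* and $m=n^2/H^d$ the *concealed case*. In the concealed case we may assume $H^d\ge n$, since otherwise (6) also holds with $m=n$. We may enlarge $J,H$ and shrink $A,B$ by bounded factors. We therefore assume that $J$ is an integer above a large fixed constant and that $H$ is a multiple of $2^{k+1}$. Let $\kappa>0$ be a small constant. The hidden constants in B.1 and B.2 do not depend on $\kappa$.

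### B.1. Construction

Write $z=(v,x)$ with $x\in[0,1]^{d-k}$. Take $f(z)=f_0(v)$, $Y\in\{-1,1\}$, and $\mu_0=0$. An observed law is then specified by $\pi$ and $\mu_1$, and it extends to potential outcomes satisfying ignorability.

Divide $[0,1]^k$ into $J^k$ equal cubes, called bins and indexed by $j\in\{0,\dots,J-1\}^k$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^k)$. For sign vectors $\lambda$ and $\lambda'$, set
$$F_\lambda(v)=\sum_j\lambda_j\varphi(Jv-j),\qquad \tilde F_{\lambda'}(v)=\sum_j\lambda_j'(\partial_1\varphi)(Jv-j).$$

On the *left half* $x_1<1/2$, let
$$\pi=\tfrac12+\kappa AF_\lambda(v)\zeta_L(x),\qquad\mu_1=0,$$
where $\zeta_L$ is smooth, compactly supported in that half, and has integral one. On the *right half*, in the direct case, let $\pi=1/2$ and $\mu_1=\kappa^2B\tilde F_{\lambda'}(v)\zeta_R(x)$, with $\zeta_R$ chosen likewise.

In the concealed case, divide the right half of the $x$-space into cubes of side $1/H$. Color them with the elements of $\{0,1\}^k$, using each color equally often. Fix $\zeta\in C_c^\infty((0,1)^{d-k})$ with $\int\zeta=0$ and $\int\zeta^2=2^{k+1}$, and let $\zeta_C$ be its rescaled copy on cube $C$. Fix $\rho\in C_c^\infty((-1,1)^k)$ with $\sum_{i\in\mathbb Z^k}\rho(v-i)^2=1$.

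Consider the functions $\rho(Hv-i)\zeta_C(x)$ for which $i$ modulo 2 is the color of $C$. Their supports, called cells, are disjoint and have volume at most $2^kH^{-d}$. Let $\phi_\sigma$ be their sum, with one sign $\sigma_c$ for each cell $c$. For every $v$ and $\sigma$,
$$\int\phi_\sigma(v,x)\,dx=0,\qquad\int\phi_\sigma(v,x)^2\,dx=1.$$
With $h=\kappa H^{-s}$, define on the right half
$$\pi=\tfrac12(1+h\phi_\sigma),\qquad \mu_1=\frac{\kappa^2B}{h}\,\tilde F_{\lambda'}\,\phi_\sigma\,(h\phi_\sigma-1).\tag{7}$$

In both cases, $e=\frac12+\kappa AF_\lambda$ and $\tau=\kappa^2B\tilde F_{\lambda'}$. By scaling, the norms
$$\|e-\tfrac12\|_{C^\alpha},\quad\|\tau\|_{C^\beta},\quad\|\pi-\tfrac12\|_{C^s},\quad\|\mu_1\|_{C^s}$$
are all $\lesssim\kappa$. For (7), this uses $\kappa^2B/h\le\kappa\max(H,J)^{-s}$. All these laws therefore belong to $\mathcal P$ when $\kappa$ is small.

If $\lambda'=\pm\lambda$, then
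$$\psi=\pm\kappa^3JAB\sum_j\int wf_0\,(\partial_1\varphi)^2(Jv-j)\,dv.\tag{8}$$
As $J\to\infty$, the sum tends to $\int wf_0\cdot\int(\partial_1\varphi)^2>0$. It is thus bounded away from zero for our $J$.

Draw $\lambda$ and $\sigma$ uniformly and independently. Let $P_\pm$ be the law of the sample when $\lambda'=\pm\lambda$. Let $P_0$ be its law when $\lambda'$ is instead an independent uniform draw.

### B.2. Information bound

Condition on $Z_1,\dots,Z_n$. Let $\mathcal L_j$ collect the pairs $(D_i,Y_i)$ in the left half with $V_i$ in bin $j$. Let $\mathcal D$ collect all pairs in the right half.

Under either $P_\pm$, the $\mathcal L_j$ are independent, and $P_0$ is the product of the marginal laws of $(\mathcal L_j)_j$ and $\mathcal D$. The conditional Kullback–Leibler divergence from $P_0$ is therefore a mutual information. The chain rule and data processing give
$$I\big((\mathcal L_j)_j;\mathcal D\big)=\sum_jI(\mathcal L_j;\mathcal D,\mathcal L_{<j})\le\sum_jI(\mathcal L_j;\mathcal D,\lambda_{-j}),$$
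because $\mathcal L_{<j}$ is generated from $\lambda_{-j}$ with independent noise.

Let $a_j=E(\lambda_j\mid\mathcal L_j)$ and $b_j=E(\lambda_j\mid\mathcal D,\lambda_{-j})$. Given $\lambda_j$, the variables $\mathcal L_j$ and $(\mathcal D,\lambda_{-j})$ are independent. Their conditional densities relative to their marginals are $1+\lambda_ja_j$ and $1+\lambda_jb_j$. Their joint density relative to the product of the marginals is thus $1+a_jb_j$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$I(\mathcal L_j;\mathcal D,\lambda_{-j})\le E(a_j^2)\,E(b_j^2).\tag{9}$$

For a uniform sign observed through densities $p_+$ and $p_-$, the second moment of its posterior mean is
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2 .$$
The right side is the squared Hellinger distance, which is subadditive over independent factors. Let $N_j$ count the observations in $\mathcal L_j$. Then
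$$E(a_j^2)\lesssim\min(1,\kappa^2A^2N_j),\qquad E(b_j^2)\lesssim\min(1,\kappa^4B^2U_j),\tag{10}$$
where, in the direct case, $U_j$ counts the right-half observations in bin $j$. We now define $U_j$ and prove the second bound in the concealed case.

By (7),
$$2\pi\mu_1=(\kappa^2B/h)\,\tilde F_{\lambda'}\,\phi_\sigma(h^2\phi_\sigma^2-1),$$
which is odd in $\sigma_c$ on cell $c$. Hence the likelihood of an observation in that cell, relative to the uniform law of $(D,Y)$, has the form $1+\sigma_c\xi_i$. Here $\xi_i$ does not depend on $\sigma$, $|\xi_i|\lesssim h$, and $|\xi_i|\le1/2$. Flipping $\lambda'_j$ changes $\xi_i$ only if $V_i$ is in bin $j$, and then by $\lesssim\kappa^2B/h$.

Given $\lambda'$, the cells are independent. Averaging over $\sigma_c$, the likelihood of a cell with $M_c$ observations is
$$\sum_{S:\ |S|\text{ even}}\ \prod_{i\in S}\xi_i\ \ge\ 2^{-M_c},$$
where $S$ ranges over subsets of those observations. The flip can change this likelihood only on the event $\mathcal A_{cj}$ that $M_c\ge2$ and some observation in the cell lies in bin $j$.

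Every nonempty product has at least two factors, so the change is $\lesssim\kappa^2BM_c2^{M_c}$. The squared Hellinger distance for the cell is therefore $\lesssim\kappa^4B^2\,32^{M_c}\mathbf 1(\mathcal A_{cj})$. This proves (10) with
$$U_j=\sum_c32^{M_c}\mathbf 1(\mathcal A_{cj}).$$

We next average over the $Z_i$. A union bound over ordered pairs of observations gives
$$E\,32^{M_c}\mathbf 1(\mathcal A_{cj})\lesssim n^2\Pr(Z\in c,\ V\in\text{bin }j)\Pr(Z\in c)\,[1+31\Pr(Z\in c)]^n.$$
Since $\Pr(Z\in c)\lesssim H^{-d}\le1/n$, the last factor is bounded. Thus, in both cases,
$$EN_j\lesssim nJ^{-k},\qquad EU_j\lesssim mJ^{-k},\qquad E(N_jU_j)\lesssim nmJ^{-2k}.$$
For the third bound, write $N_j$ as a sum of indicators. Given that one observation is in the left half, $U_j$ is computed from the other $n-1$ observations.

In (10), we may bound either factor by one or use both data-dependent bounds. Summing (9) over the bins then gives
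$$\mathrm{KL}(P_\pm\,\|\,P_0)\lesssim\kappa^2\min\{nA^2,\ mB^2,\ nmA^2B^2J^{-k}\}.$$
By (6), this is at most $1/32$ for small $\kappa$. Pinsker's inequality bounds the total variation distance between $P_+$ and $P_-$ by $1/4$. Any estimator then fails to have the sign of $\psi$ with probability at least $3/8$ under one of the two mixtures. Together with (8), this proves Lemma 1. ∎

### B.3. Choice of scales

First take $m=n$. The choice $J=B=1$ and $A=n^{-1/2}$ gives the exponent $1/2$. With $A=J^{-\alpha}$ and $B=J^{-\beta}$, the choices
$$J=n^{1/(2\max(\alpha,\beta))}\quad\text{and}\quad J=n^{2/(2\alpha+2\beta+k)}$$
satisfy (6) and give the other two terms of $\varrho_1$.

For finite $\gamma\ge\beta$, take $A=J^{-\alpha}$, $B=J^{-\gamma}$, $H=J^{\ell(\gamma)}$, and $m=n^2/H^d$. The definition of $\ell$ ensures that $H\ge1$ and $B\le\delta(H,J)$. The choices
$$J=n^{2/(2\gamma+d\ell(\gamma))}\quad\text{and}\quad J=n^{3/(2\alpha+2\gamma+k+d\ell(\gamma))}$$
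satisfy (6) and give the ratios in $\varrho_2$ and $\varrho_3$.

Finally, take $J=A=1$, $H=n^{2/(4s+d)}$, and $B=H^{-2s}$. This gives $4s/(4s+d)$, the limit of the ratio in $\varrho_2$ as $\gamma\to\infty$. The limit of the ratio in $\varrho_3$ is larger. These choices cover every possible minimizer, so $\mathcal R_n\gtrsim n^{-\varrho}$. ∎

## Appendix C. Upper bound in Theorem 2

### C.1. Smoothing operators

On a cube $[0,1]^p$, fix $K\in C_c^\infty((0,1/4)^p)$ with integral one and vanishing moments of orders $1$ through $\lceil\max(\alpha,\beta)\rceil$. Take a smooth partition of unity $\chi_\epsilon$, indexed by $\epsilon\in\{-1,1\}^p$. Choose it so that on the support of $\chi_\epsilon$ we have $z_i\le2/3$ if $\epsilon_i=1$, and $z_i\ge1/3$ otherwise. For real $J\ge1$, define
$$S_Ju(z)=\sum_\epsilon\chi_\epsilon(z)\int K(y)\,u(z+\epsilon y/J)\,dy,$$
where $\epsilon y$ is the coordinatewise product.

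The kernel of $S_J$ vanishes at distances above $C/J$, and its derivatives of order $i$ are $\lesssim J^{p+i}$. Hence $S_J$ acts on signed measures and is uniformly bounded on $L_1$ and $L_2$. It also reproduces polynomials up to the stated order. For $0\le t\le\max(\alpha,\beta)$,
$$\|S_Ju\|_{C^t}\lesssim\|u\|_{C^t},\qquad \|u-S_Ju\|_\infty+J^{-1}\|\partial_g(S_{2J}-S_J)u\|_\infty\lesssim J^{-t}\|u\|_{C^t}.\tag{11}$$
The first bound follows from the definition. The second follows by subtracting a local Taylor polynomial.

We also use the standard product inequality (Hörmander 1976, Appendix A)
$$\Big\|\prod_iu_i\Big\|_{C^s}\lesssim\sum_i\|u_i\|_{C^s}\prod_{i'\ne i}\|u_{i'}\|_\infty.\tag{12}$$

### C.2. Frequency decomposition

Let $\Psi(u,u')=\iint wu\,d_gu'\,dq$, so that $\psi=\Psi(T,e)$. In this subsection only, replace $S_1$ by zero. Put $\bar S_J=I-S_J$ and $\Delta_J=S_J-S_{J/2}$. For $J=2,4,\dots$, define
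$$
\begin{aligned}
\Psi_J(u,u')&=\Psi(\bar S_{J/2}u,\bar S_{J/2}u')-\Psi(\bar S_Ju,\bar S_Ju')\\
&=-\int\partial_g(w\Delta_Ju)\,\bar S_{J/2}u'\,dv+\int w\,\bar S_Ju\,\partial_g\Delta_Ju'\,dv .
\end{aligned}\tag{13}
$$
There are no boundary terms, because $w(0)=w(1)=0$.

By (11) and interpolation, $\bar S_JT\to0$ in $C^{\beta'}$ and $\bar S_Je\to0$ in $C^{\alpha'}$. Inequality (5) and telescoping then give $\psi=\sum_J\Psi_J(T,e)$.

By (13), $\Psi_J$ has a kernel $\mathcal K_J$ that is $\lesssim J^{k+1}$ in absolute value and vanishes for $|v-v'|>C/J$. Combining (11) and (13) gives
$$
\begin{gathered}
\|\mathcal K_J\|_2^2\lesssim J^{k+2},\qquad
|\Psi_J(u,u')|\lesssim J^{1-t-t'}\|u\|_{C^t}\|u'\|_{C^{t'}},\\
\|\mathcal K_Ju\|_\infty+\|\mathcal K_J^*u\|_\infty\lesssim J^{1-t}\|u\|_{C^t}.
\end{gathered}\tag{14}
$$
For the last bound, measure the other argument of (13) in $L_1$ and use duality.

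### C.3. Estimating the effect curve

The next construction follows the multiresolution truncation of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). We need control of its bias in two norms.

**Lemma 2.** *There is an event of probability $1-O(n^{-1/2})$, determined by a pilot subsample, on which the following holds conditionally on the pilot. For each $H\in[n^{1/d},n^{2/d}]$, there is an estimator $\hat T_H$, a signed measure, whose mean has density $T+b_H$ and which satisfies*
$$\|b_H\|_\infty\lesssim H^{-2s},\qquad\|b_H\|_{C^s}\lesssim H^{-s},\qquad\operatorname{Var}\int u\,d\hat T_H\lesssim\frac{H^d}{n^2}\|u\|_2^2$$
*for every bounded $u$.*

*Proof.* We split the data into a fixed number of subsamples, each of size proportional to $n$. Let
$$\theta=\big(f\pi,\ f(1-\pi),\ f\pi\mu_1,\ f(1-\pi)\mu_0\big).$$
Its coordinates are the mean densities of the empirical measures of $Z$ with weights $D$, $1-D$, $DY$, and $(1-D)Y$. They are bounded in $C^s$, and
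$$T(v)=\int(\theta_1+\theta_2)\Big(\frac{\theta_3}{\theta_1}-\frac{\theta_4}{\theta_2}\Big)\,dx.\tag{15}$$

*Step 1: Reduction to products.* Put $M=\lceil s\rceil+d$ and $H_0=n^{1/[4(d+M+s)]}$. Let $\tilde\theta$ be the result of applying $S_{H_0}$ to the pilot empirical measures. The expected squared Sobolev norm of order $M$ of $\tilde\theta-S_{H_0}\theta$ is $\lesssim H_0^{2(d+M)}/n$.

By Sobolev embedding, Markov's inequality, and (11), with probability $1-O(n^{-1/2})$,
$$\|\tilde\theta\|_{C^s}\lesssim1,\qquad\|\tilde\theta-\theta\|_\infty\lesssim H_0^{-s}.$$
On this event, $\tilde\theta_1$ and $\tilde\theta_2$ are bounded away from zero. Whenever either fails to be positive, we set $\hat T_H=0$. For $i=1,2$,
$$\frac1{\theta_i}=\frac1{\tilde\theta_i}\sum_{l=0}^{r-1}\Big(1-\frac{\theta_i}{\tilde\theta_i}\Big)^l+\frac1{\theta_i}\Big(1-\frac{\theta_i}{\tilde\theta_i}\Big)^r.$$
Choose a fixed $r$ with $H_0^{r-1}\ge n^{4/d}$. By (12), the last term has $C^s$ norm $\lesssim H_0^{-s(r-1)}\le H^{-2s}$.

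Up to an error of that order, the integrand in (15) is a finite sum of products $c\,\vartheta_1\cdots\vartheta_p$ with $p\le r+1$. Here $c$ is known and bounded in $C^s$, and each $\vartheta_l$ is a coordinate of $\theta$. It suffices to estimate one such product and then integrate out $x$.

*Step 2: Truncation.* Let $H_1=n^{1/d}$ and $H_2=\sqrt{H_1H}$. Split the identity operator into
$$\Pi_0=S_{H_1},\quad\Pi_1=S_{H_2}-S_{H_1},\quad\Pi_2=S_H-S_{H_2},\quad\Pi_3=I-S_H.$$
Let $\hat\vartheta_l$ be the empirical measure for $\vartheta_l$ from the $l$th subsample. Our estimator is the sum of $c\prod_l\Pi_{j_l}\hat\vartheta_l$ over all $(j_1,\dots,j_p)\in\{0,1,2,3\}^p$ such that
$$\sum_lj_l-\max_lj_l\le2.$$
At most one index equals 3, so each retained product is a well-defined signed measure. By independence, its mean is $c\prod_l\Pi_{j_l}\vartheta_l$.

*Step 3: Bias.* Since $H\le n^{2/d}$, we have $H_1\ge H^{1/2}$ and $H_2\ge H^{3/4}$. By (11), every $\Pi_j\vartheta_l$ is bounded in $C^s$, and
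$$\|\Pi_j\vartheta_l\|_\infty\lesssim H^{-st_j},\qquad(t_0,t_1,t_2,t_3)=(0,\tfrac12,\tfrac34,1).$$
Sort the indices of an omitted product in decreasing order. The leading indices are then at least $(3,3)$, $(2,2,1)$, or $(1,1,1,1)$. In every case $\sum_lt_{j_l}\ge2$, so the product has supremum norm $\lesssim H^{-2s}$. Removing one factor lowers this sum by at most one. By (12), the product therefore has $C^s$ norm $\lesssim H^{-s}$.

*Step 4: Variance.* Put $\Lambda=H^d/n\ge1$. The kernel bounds give
$$\sup_zE[(\Pi_j\hat\vartheta_l)(z)^2]\lesssim\Lambda^{j/2}\quad(j\le2),\qquad \operatorname{Var}\int u\,d(\Pi_j\hat\vartheta_l)\lesssim\frac{\|u\|_2^2}n\quad(j\le3).$$
Consider a retained product, labeled so that $j_2+\dots+j_p\le2$, and integrate it against $u$. Its conditional variance given subsamples $2,\dots,p$ has expectation
$$\lesssim\frac1n\,E\Big\|uc\prod_{l\ge2}\Pi_{j_l}\hat\vartheta_l\Big\|_2^2\lesssim\frac\Lambda n\|u\|_2^2.$$
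Its conditional mean has the same form with $p-1$ factors and the bounded coefficient $c\,\Pi_{j_1}\vartheta_1$. The law of total variance and induction on $p$ give the variance bound. ∎

### C.4. Error of the estimator

Because (4) is truncated, failure of the pilot event contributes $O(n^{-1/2})$ to the risk. We condition on a pilot in that event.

The measure $\hat e$ comes from a separate subsample. It has mean density $e$ and satisfies $\operatorname{Var}\int u\,d\hat e\lesssim\|u\|_2^2/n$. Inequality (3) holds at $H=n^{2/d}$, so Lemma 2 applies to $H=H_J$. Write
$$\Psi_J(\hat T_H,\hat e)-\Psi_J(T,e)=\Psi_J(b_H,e)+\Psi_J(T+b_H,\hat e-e)+\Psi_J(\hat T_H-E\hat T_H,\hat e).$$

By (14) and Lemma 2, the first term is $\lesssim J^{1-\alpha}\delta(H,J)$. The second is centered, with standard deviation $\lesssim n^{-1/2}J[J^{-\beta}+\delta(H,J)]$. The third is centered, with variance
$$\lesssim\frac{H^d}{n^2}E\|\mathcal K_J\hat e\|_2^2\lesssim\frac{H^d}{n^2}\Big(J^{2-2\alpha}+\frac{J^{k+2}}n\Big)\lesssim J^{2-2\alpha}\varepsilon_J^2.$$

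At a frequency included in (4), $\delta(H_J,J)\le\varepsilon_J\le J^{-\beta}$. At an omitted frequency, the error is $|\Psi_J(T,e)|\lesssim J^{1-\alpha-\beta}$. In both cases, the mean absolute error at frequency $J$ is at most a constant times
$$\mathcal E_J=\max\Big\{J^{1-\beta}\min(n^{-1/2},J^{-\alpha}),\ \ J^{1-\alpha}\min(\varepsilon_J,J^{-\beta})\Big\}.\tag{16}$$

We claim that $\mathcal E_J\le n^{-\varrho}$. Over real $J\ge1$, the first entry is largest at $J=1$ or at $J=n^{1/(2\alpha)}$. It is therefore at most $n^{-\varrho_1}$.

For the second entry, define $\gamma\ge\beta$ by $\min(\varepsilon_J,J^{-\beta})=J^{-\gamma}$. The entry then equals $J^{-(\alpha+\gamma-1)}$.

If $H_J=n^{1/d}$, then $J^{-\gamma}\le\varepsilon_J$ reads $n\eta_J\le J^{2\gamma}$. Thus
$$J^{2\gamma}\ge n\qquad\text{or}\qquad J^{2\alpha+2\gamma+k}\ge n^2.$$
Otherwise, (3) holds with equality. Then $\delta(H_J,J)\ge J^{-\gamma}$, which is equivalent to $H_J\le J^{\ell(\gamma)}$. Now $J^{-\gamma}\le\varepsilon_J$ gives $n^2\eta_J\le J^{2\gamma+d\ell(\gamma)}$. Thus
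$$J^{2\gamma+d\ell(\gamma)}\ge n^2\qquad\text{or}\qquad J^{2\alpha+2\gamma+k+d\ell(\gamma)}\ge n^3.$$

The second entry is consequently at most $n^{-r_i(\gamma)}$ for one of
$$
\begin{aligned}
r_1&=\frac{\alpha+\gamma-1}{2\gamma},& r_2&=\frac{2(\alpha+\gamma-1)}{2\alpha+2\gamma+k},\\
r_3&=\frac{2(\alpha+\gamma-1)}{2\gamma+d\ell(\gamma)},& r_4&=\frac{3(\alpha+\gamma-1)}{2\alpha+2\gamma+k+d\ell(\gamma)}.
\end{aligned}\tag{17}
$$
The function $r_1$ is monotone with limit $1/2$, and $r_2$ is increasing. Hence $r_1,r_2\ge\varrho_1$ for $\gamma\ge\beta$. By definition, $r_3\ge\varrho_2$ and $r_4\ge\varrho_3$. This proves the claim.

Since $\mathcal E_J\le J^{1-\alpha-\beta}$, the frequencies above $n^{1/[2(\alpha+\beta-1)]}$ contribute $O(n^{-1/2})$ in total. There are $O(\log n)$ other frequencies, so $\mathcal R_n\lesssim n^{-\varrho}\log n$.

To remove the logarithm, solve (3) to obtain
$$\varepsilon_J=\max\Big\{(n\eta_J)^{-1/2},\ \min\big[(n^2\eta_J)^{-2s/(4s+d)},\ (n^2\eta_JJ^d)^{-s/(2s+d)}\big]\Big\}.$$
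Thus $\log\mathcal E_J$ is piecewise linear in $\log J$, with a bounded number of pieces. Its slopes are among $1-\alpha-\beta$, $1+k/2$, $1-\beta$, and
$$1-\alpha,\quad1-\alpha-\frac{sd}{2s+d},\quad1-\alpha+\frac{2s(2\alpha+k)}{4s+d},\quad1-\alpha+\frac{s(2\alpha+k-d)}{2s+d}.$$
Each displayed slope vanishes at exactly one value of $\alpha$. If no slope is zero, the sum over each piece is geometric, and $\sum_J\mathcal E_J\lesssim\max_J\mathcal E_J\le n^{-\varrho}$. This completes the proof of Theorem 2. ∎

## Appendix D. Proofs of Theorems 3–5

### D.1. Theorem 3

The first two conditions are together equivalent to $\varrho_1=1/2$. The third is necessary because $\varrho_2\le4s/(4s+d)$.

If $s\ge d/4$, then $d\ell(\gamma)\le2\gamma$, so $r_3\ge r_1$ in (17). Moreover, the numerator of $r_4$ is the sum of the numerators of $r_1$ and $r_2$, and its denominator is at most the sum of their denominators. Thus $r_4\ge\min(r_1,r_2)$, and $\varrho=\varrho_1$. This proves the equivalence. The impossibility statement follows from the probability bound in Lemma 1.

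Finally, $s\ge d/4$ implies $H_J=n^{1/d}$. Then (16) gives
$$\mathcal E_J\le n^{-1/2}(J^{1-\alpha}+J^{1-\beta})+\min(J^{1+k/2}/n,\ J^{1-\alpha-\beta}).$$
If $\min(\alpha,\beta)>1$ and $\alpha+\beta\ge2+k/2$, the sum over dyadic $J$ is $O(n^{-1/2})$. ∎

### D.2. Theorem 4

If $\pi$ is known, replace $\hat T_H$ by the empirical measure of $V$ with weights $DY/\pi-(1-D)Y/(1-\pi)$. It is unbiased for $T$ and has variance $\lesssim\|u\|_2^2/n$ against any $u$. Appendix C.4 applies with $\varepsilon_J=(n\eta_J)^{-1/2}$, and $r_3$ and $r_4$ do not arise. This proves part 1.

If $e$ is known, use $\hat e=e$ and $\eta_J=1$, and drop the restriction $J^{2\alpha}\le n$ from (4). The first entry of (16) disappears, and only $r_1$ and $r_3$ arise. This proves part 2.

For part 3, (17) gives, for every $\gamma\ge\beta$,
$$\frac1{r_4}\le\frac23\Big(\frac1{r_2}+\frac1{r_3}\Big)\le\frac{4}{3\min(\varrho_1,\varrho_2)}.$$
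In the stated family, $\ell(\gamma)=\gamma/2$ for $\gamma\ge2$. Hence $\varrho_1=r_3(\gamma)=4/(d+4)$. The ratio $r_4$ is increasing, with $r_4(2)=3/(d+2)$. The quotient of the two exponents tends to $3/4$ as $d\to\infty$. ∎

### D.3. Theorem 5

Lemma 2 holds, with the same proof, when the integrand in (15) is replaced by $(\theta_1+\theta_2)\theta_4/\theta_2=f\mu_0$. Taking $H=\max(n^{1/d},n^{2/(4s+d)})$ estimates the baseline component with error $\lesssim H^{-2s}+H^{d/2}/n\lesssim n^{-\varrho_*}$. The total disparity is estimated by a sample mean.

The prevalence, effect, and $Q$-distribution components sum to $-\int w'Te\,dv$. The last of these components equals $\int w(\partial_g\log f_0)Te\,dv$. By (2), it therefore suffices to estimate $\int\omega Te\,dv$ for a known smooth function $\omega$.

Repeat Appendices C.2 and C.4 for this bilinear form, using only that $e$ and $T$ are bounded in $C^s$. The form has no derivative, so the kernels and (16) lose one factor of $J$. The first entry of (16) is then at most $n^{-1/2}$. For $\gamma\ge s$, the ratios in (17) become
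$$\frac{s+\gamma}{2\gamma},\qquad\frac{2(s+\gamma)}{2s+2\gamma+k},\qquad\frac{2(s+\gamma)}{2\gamma+d\ell(\gamma)},\qquad\frac{3(s+\gamma)}{2s+2\gamma+k+d\ell(\gamma)}.$$

The first ratio is at least $1/2$. The second and third are at least $4s/(4s+d)$, because $k<d$ and $\ell(\gamma)\le\gamma/(2s)$. For the fourth, bounding a minimum by a weighted average gives
$$1+\ell(\gamma)\le\frac23\Big(1+\frac\gamma{2s}\Big)+\frac\gamma{3s}=\frac{2(s+\gamma)}{3s}.$$
That ratio is therefore at least $9s/(6s+2d)\ge4s/(4s+d)$. Summing over frequencies gives the bound $n^{-\varrho_*}\log n$. The statement about the effect component follows from the triangle inequality. ∎
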